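# How Much Memory Does It Take to Meet the Polymatroid Bound? A Trade-off for Resolution-Based Joins under Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under cardinality constraints, backtracking search computes a join within its worst-case size bound and needs only constant working memory. Under functional dependencies, the PANDA algorithm of Abo Khamis, Ngo and Suciu meets the polymatroid bound $B$, but it stores tables with up to $B$ tuples. We prove that nearly this much memory is necessary for algorithms whose runs are resolution derivations over attribute values. This model contains backtracking with adaptive variable orders and nogood caching. Up to a factor of the domain size, it also contains binary join plans.

For every $\varepsilon>0$ and every $c$, we construct a full conjunctive query of arity three, with cardinality constraints and functional dependencies, and a family of databases with the following properties. The input has size $O(B^{\varepsilon})$, the output has size at least $B^{1-\varepsilon}$, and there is a derivation of length $O(B^{1+\varepsilon})$. Yet every derivation of space at most $B^{1-\varepsilon}$ is longer than $B^{c}$.

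The lower bound needs no complexity assumption. It still holds when the output is split arbitrarily into a constant number of parts, and the low-arity projections of each part are provided for free.

## 1 Introduction

This paper asks whether the memory used by PANDA [1] can be reduced, and answers two versions of this question for resolution-based algorithms.

### 1.1 Memory for Worst-Case Optimal Joins

Consider a full conjunctive query $Q$ with variable set $V$. Its input obeys cardinality constraints $|R(Y)|\le N_Y$ and functional dependencies (FDs) $X\to y$, each holding within one input relation. The *polymatroid bound* $B$ is defined by
$$\log B=\max_h h(V),$$
where $h$ ranges over the polymatroids satisfying $h(Y)\le\log N_Y$ and $h(X\cup\{y\})=h(X)$ for the given constraints. Every database obeying the constraints has at most $B$ answers [1, 11].

Without FDs, $B$ is the AGM bound [6]. Generic Join [16] and Leapfrog Triejoin [18] meet it with nested loops that store nothing beyond the input indexes and the current bindings. Backtracking also suffices for acyclic degree constraints [15]. For general constraints, PANDA meets $B$ up to polylogarithmic factors [1, Theorem 1.7], and PANDAExpress [3] reduces the overhead to one logarithm. Both materialize intermediate tables, which can be far larger than the input.

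**Question 1.** Can the polymatroid bound be met with much less memory than the bound itself? Can some fixed power of it be met?

We study this question in the standard model of nogood resolution [14], adapted to listing answers. Let $\mathsf{Dom}$ be the domain and $q=|\mathsf{Dom}|$.

**Definition 1.1 (Derivation).** An *axiom* is either a total assignment, or an assignment to some variables of one atom that matches no tuple of its relation. A *derivation* is a sequence $\alpha_1,\dots,\alpha_L$ of partial assignments, called *lines*, with $\alpha_L=\emptyset$. Each line $\alpha_i$ *branches* on a variable $x$ that it leaves unassigned: for every $b\in\mathsf{Dom}$ it has a *premise* $\beta\subseteq\alpha_i\cup\{x\mapsto b\}$, which is an axiom or an earlier line.

The *length* is $L$. The *memory* at time $i$ consists of the lines $\alpha_j$, $j\le i$, that are premises of lines after time $i$. The *space* is the largest size of the memory.

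A line asserts that every answer extending it is one of the total assignments used as axioms. The last line therefore certifies that no answer was missed. Axioms are free, and so is the effort of deciding which line to derive next.

A backtracking search tree, read in post-order, is a derivation of space $O(q)$, however the variables are chosen. Caching failed partial assignments corresponds to keeping more lines in memory. Appendix A converts binary join plans into derivations.

**Answer 1.** In this model both answers are no.

**Theorem 1.2.** *For all integers $d\ge5$ and $k\ge1$ there are a full conjunctive query $Q$ of arity three and a prime $p$ with the following property. For every power $q$ of $p$ there is a database $\mathbf D_q$, over a domain of size $q$, obeying cardinality constraints of at most $q^2$ and FDs with two variables on the left, such that:*

1. *$|Q(\mathbf D_q)|=q^d$, and the polymatroid bound satisfies $q^d\le B\le q^{d+1}$.*
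2. *Some derivation has length $O(q^{d+1})$.*
3. *For large $q$, every derivation of space at most $q^{d-3}$ has length greater than $q^k$.*

Throughout, $O(\cdot)$ hides factors independent of $q$. Taking $d\ge\max(5,4/\varepsilon)$ and $k\ge c(d+1)$ gives the statement in the abstract. Since $O(q)\le q^{d-3}$ for large $q$, we also obtain the following.

**Corollary 1.3.** *For every $c$ there is a full conjunctive query with cardinality constraints and FDs on which, for infinitely many databases, every search tree has more than $B^c$ nodes. Here a search tree binds one variable at a time, in any adaptive order, and prunes values that conflict with an input relation.*

**Example 1.4.** The following informal picture motivates the construction. Split a set $X$ of variables into $m$ blocks, and let $Y_i$ be $X$ without block $i$. Then $(m-1)h(X)\le\sum_i h(Y_i)$. If each $Y_i$ is produced by a subquery with bound $M$, then $X$ has bound $M^{m/(m-1)}$, which is barely more than $M$.

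An algorithm with memory $M$ stores the $m$ results and joins them. An algorithm without memory binds $Y_1$, and then consults a second subquery for the missing block. If that subquery cannot make use of the values already bound, it must be rerun $M$ times. Nesting this step multiplies the time by $M$ at each level, while the bound hardly moves.

| Constraints | Working memory | Time or length |
|---|---|---|
| Cardinalities | $O(1)$ | $\tilde O(N+B)$ [16, 18] |
| Acyclic degree constraints | $O(1)$ | $\tilde O(N+B)$ [15] |
| General degree constraints | $\tilde O(N+B)$ | $\tilde O(N+B)$ [1, 3] |
| **Cardinalities and FDs** | **$B^{1-\varepsilon}$** | **more than $B^c$ for derivations, on some query** |

*Table 1. Memory and time for full conjunctive queries with input size $N$. The notation $\tilde O$ hides polylogarithmic factors. The last row is new.*

### 1.2 Partitions, Indexes and Advice

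PANDA also partitions tables and handles the resulting cases separately. One might hope that case splitting, or stronger indexes, could replace memory.

**Question 2.** Does the trade-off disappear if the algorithm may split the problem into cases and precompute information about each case?

**Definition 1.5 (Assisted derivation).** Let $\mathcal A$ be a set of answers. A *$d$-assisted derivation for $\mathcal A$* is a derivation with two additional resources.

- Every assignment to fewer than $d$ variables that has no extension in $\mathcal A$ is an axiom.
- Any partial assignments with no extension in $\mathcal A$ may be declared *initial lines*. They have time $0$ and need no premises. They count toward the space but not toward the length.

The first resource is a perfect index on every projection of $\mathcal A$ of arity less than $d$. The second lets the memory start with arbitrary true facts.

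**Answer 2.** A constant number of cases does not help, however they are chosen.

**Theorem 1.6.** *Let $Q$ and $\mathbf D_q$ be as in Theorem 1.2, let $\kappa$ be a constant, and let $q$ be large. For every partition of $Q(\mathbf D_q)$ into $\kappa$ parts, some part has no $d$-assisted derivation of space at most $q^{d-3}$ and length at most $q^k$.*

The case $\kappa=1$ implies Theorem 1.2(3).

These theorems concern a proof model, not all algorithms. Our databases encode linear equations, which Gaussian elimination solves with little memory. The model also excludes repeated branching on subsets of the domain, and case splits whose number grows with $q$, such as PANDA's $\log N$ buckets. On our databases, however, every table built by joins and projections is a vector space. Its degrees are therefore uniform, and partitioning by degree has nothing to separate.

## 2 Background and Related Work

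A *polymatroid* is a monotone submodular set function $h$ with $h(\emptyset)=0$. We use two classical results.

**Shearer's inequality [9].** If $Y_1,\dots,Y_m\subseteq X$ cover every element of $X$ exactly $r$ times, then $r\,h(X)\le\sum_i h(Y_i)$. For polymatroids this follows by ordering $X$ and summing the inequalities $h(Y_i)\ge\sum_{x\in Y_i}h(x\mid\text{elements of }X\text{ before }x)$.

**The multidimensional Hales–Jewett theorem [12].** For every finite alphabet $\Sigma$ and all $\kappa,E$, there is a $D$ with the following property. For every $\kappa$-coloring of $\Sigma^D$ one can choose disjoint nonempty sets $J_1,\dots,J_E$ of positions, and fix letters at all other positions, so that all words having these letters and constant on each $J_i$ have the same color.

### 2.1 Memory in join algorithms

The chain algorithm of [2] is a Generic-Join-like algorithm for FDs, and that paper shows that its bound can exceed the polymatroid bound. Corollary 1.3 shows that no variable order, even an adaptive one, comes within a fixed power of $B$.

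Deeds, Merkl, Pichler and Suciu [10] develop space-efficient plans for sum-product queries. They show that the best time exponents of their plan classes are often attainable with less space than tree decompositions use. Their results are upper bounds and comparisons between plan classes, and they do not treat the polymatroid bound under FDs.

Resolution was used to analyze joins in [5]. The lower bounds there for tree-ordered resolution compare the time with the input and output sizes, rather than with a worst-case size bound.

### 2.2 Trade-offs in resolution

The closest earlier results are those of Beame, Beck and Impagliazzo [7] and of Beck, Nordström and Tang [8]. They prove length–space trade-offs for resolution that apply to superlinear space. From [7] we take the idea of dividing a proof recursively into time windows and using randomness to control the lines stored at window boundaries. Walking backward through a proof as an adversary is also standard [17].

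The Tseitin formulas used in [7, 8] cannot answer Question 1. Viewed as joins with FDs, they obey the same constraints as their satisfiable versions. Their polymatroid bound is thus at least the size of the cycle space, and backtracking already meets that bound.

We need a query whose constraints force few answers on *every* database, for a reason that cannot be exploited without memory. That query, and the linear algebra showing that the reason stays hidden, are the main contributions. Its indexing by subsets of children is borrowed from replicated secret sharing [13].

## 3 A query with a small polymatroid bound

Fix $d$ and $k$, and put
$$t=(k+1)d,\qquad \theta=3t,\qquad m=(k+1)(d+1)\theta,\qquad \ell=\binom m\theta .$$
Then $\ell\ge m>d(d+1)$ and $\binom{m-2}{\theta}\ge d$.

### 3.1 The query

Take the complete $m$-ary tree with its root at depth $0$ and its leaves at depth $k+1$. Each node $u$ has two sets of variables, $X_u$ and $Y_u$.

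For a leaf $\lambda$, the set $X_\lambda$ consists of $d$ new variables, called *seeds*. Let $Y_{\mathrm{root}}$ be the set of all seeds. Going down the tree, for an internal node $u$ and a child $c$ of $u$, define
$$X_u=\{x_{u,y,T}: y\in Y_u,\ T\text{ a set of }\theta\text{ children of }u\},\qquad Y_c=\{x_{u,y,T}\in X_u: c\notin T\},$$
where the $x_{u,y,T}$ are new variables. The members of the sets $X_u$ are the *main variables*. For every internal node $u$ we have:

- **(F1)** Each variable of $X_u$ lies in $Y_c$ for exactly $m-\theta$ children $c$.
- **(F2)** The sets $Y_c$ of any $\theta+1$ children cover $X_u$. The variable $x_{u,y,T}$ lies in no $Y_c$ with $c\in T$.
- **(F3)** The sets $Y_c$ of any two children share at least $d$ variables.

Every node $u$ has one equation for each $y\in Y_u$, expressing $y$ in terms of $X_u$. At an internal node it is the *sum*
$$y=\sum_T x_{u,y,T}.$$
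At a leaf $\lambda$ with seeds $s_1,\dots,s_d$ it is the *leaf equation*
$$y=\sum_{i=1}^d a_{\lambda,y,i}\,s_i,$$
whose coefficients are chosen in Section 3.3.

We break each equation $y=a_1x_1+\dots+a_ex_e$ into *gates*, using new variables called *wires*:
$$w_2=a_1x_1+a_2x_2,\qquad w_i=w_{i-1}+a_ix_i\quad(2<i<e),\qquad y=w_{e-1}+a_ex_e .$$
Each wire is identified with the linear form $\sum_{j\le i}a_jx_j$ in the main variables.

The query $Q$ has one ternary atom per gate. This atom has cardinality at most $q^2$ and an FD from the gate's two inputs to its output. In addition, $Q$ has one unary atom per seed, of cardinality at most $q$. Neither $Q$ nor its constraints depend on the coefficients.

A node $u$ *owns* $X_u$ and the wires of its equations. We write $R(u)$ for the set of variables owned by nodes in the subtree of $u$. A set of variables *touches* a leaf if it contains a variable owned by that leaf.

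Every seed is its own *origin*. The inputs and wires of a sum inherit the origin of its output. Thus all variables of one sum have the same origin.

### 3.2 The bound

**Proposition 3.1.** $B\le q^{d+1}$.

*Proof.* Let $h$ be a polymatroid obeying the constraints. At a leaf, $h(X_\lambda)\le d\log q$. The FDs give $h(Y_c)\le h(X_c)$ at every node. By (F1) and Shearer's inequality,
$$h(X_u)\le\frac1{m-\theta}\sum_c h(Y_c)\le\frac m{m-\theta}\max_c h(X_c).$$
Since $(1-\theta/m)^{k+1}\ge1-\frac1{d+1}$, we get $h(X_{\mathrm{root}})\le(d+1)\log q$.

Through the FDs, $X_{\mathrm{root}}$ determines all seeds, and the seeds determine every variable from the bottom up. Hence $h(V)=h(X_{\mathrm{root}})$. ∎

### 3.3 The database

Let $W$ be the space of rational assignments to the main variables that satisfy all sums. We regard every variable as a linear form on $W$.

**Lemma 3.2.** *Any $\ell-1$ main variables are linearly independent on $W$.*

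*Proof.* A nonzero form vanishing on $W$ is a nontrivial combination of the sums. Among the sums that it uses, choose one at a deepest node $u$. The $\ell$ inputs of this sum occur elsewhere only in sums at children of $u$. So they all have nonzero coefficients in the form. ∎

A $d$-tuple of vectors of $W$ gives each main variable $x$ a *column* $v_x\in\mathbb Q^d$. Call the tuple *nondegenerate* if any $d$ columns are independent. By Lemma 3.2, the nondegenerate tuples form a nonempty Zariski-open subset of $W^d$.

Such a tuple spans a $d$-dimensional *code* $\mathcal C\subseteq W$, in which any $d$ main variables determine the codeword. It also fixes the leaf equations, as the unique expansions $v_y=\sum_i a_{\lambda,y,i}v_{s_i}$. Thus $\mathcal C$ satisfies all equations.

For a set $\Lambda$ of leaves, define
$$\Omega(\Lambda)=\{\omega\in W:\omega\text{ satisfies the equations of every }\lambda\in\Lambda\}.$$

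We choose the tuple *generically*. This means that, among all nondegenerate tuples, it simultaneously maximizes the following ranks, for every set $\Lambda$ of leaves and every set $X$ of variables:

- **(G1)** the rank on $W$ of the equations of $\Lambda$ together with the forms in $X$;
- **(G2)** the rank of $X$ on $\mathcal C$.

These are ranks of finitely many matrices whose entries are rational functions of the tuple. Each is maximal on a nonempty open set, so a generic rational tuple exists.

Next choose a prime $p$ so large that reduction modulo $p$ is defined and preserves the rank of every submatrix of two matrices: the matrix of the columns $v_x$, and the matrix whose rows are all the equations and the forms of all the variables.

For $q=p^n$ let $\mathsf{Dom}=\mathbb F_p^n$. In $\mathbf D_q$, each unary relation is $\mathsf{Dom}$, and each ternary relation is the graph of its gate. All constraints hold. For a subspace $U\le\mathsf{Dom}$, let $\mathcal C\otimes U$ denote the assignments $x\mapsto\sum_i\gamma_i(x)u_i$, where the $u_i$ lie in $U$ and the $\gamma_i$ are codewords modulo $p$.

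**Proposition 3.3.** *$Q(\mathbf D_q)=\mathcal C\otimes\mathsf{Dom}$. Moreover, a plan of binary joins computes it with no table larger than $q^d$.*

*Proof.* At a leaf, take the product of its unary relations and join in its gates one by one. At an internal node, join the tables of its children one by one, and then join in its gates.

Every table produced is a projection of $\mathcal C\otimes\mathsf{Dom}$. At a leaf this holds because the $d$ seeds parametrize the code. Joining a gate whose inputs are present preserves the property. Joining the table of another child preserves it because, by (F3), the two tables share $d$ main variables. The last table contains all variables and enforces all atoms. ∎

Propositions 3.1 and 3.3 and Lemma A.1 prove parts (1) and (2) of Theorem 1.2.

## 4 Relaxing the leaf equations

The adversary of Section 5 draws its values from the spaces $\Omega(\Lambda)$, and changes $\Lambda$ as it goes. This section shows when such a change is invisible. We work over $\mathbb Q$ until the end of the section.

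Let $\operatorname{rk}_\Lambda(X)$ be the rank of $X$ on $\Omega(\Lambda)$, and put
$$\operatorname{rk}_\Lambda(X\mid S)=\operatorname{rk}_\Lambda(X\cup S)-\operatorname{rk}_\Lambda(S).$$
This is the rank of $X$ on the subspace of $\Omega(\Lambda)$ where $S$ vanishes. It cannot increase when $\Lambda$ grows. We say that $\Lambda$ *supports* $X$ if it contains every leaf touched by $X$.

### 4.1 Clusters

Given $\Lambda$, a leaf is *full* if it belongs to $\Lambda$. An internal node is *full* if it has more than $\theta$ full children.

Connect every full non-root node to its parent. The resulting components that have at least one edge are the *clusters*. A cluster *pins* the variables in $X_c\cup Y_c$, for each of its full non-root nodes $c$. These variables are owned by nodes of the cluster, so different clusters pin disjoint sets. By (F2), the pinned variables of an internal node are exactly those lying in $Y_c$ for some full child $c$.

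**Lemma 4.1.**

*(a) On the variables pinned by one cluster, each $\omega\in\Omega(\Lambda)$ agrees with a codeword. In particular, $\Omega(\text{all leaves})=\mathcal C$.*

*(b) If the root is not full, then any choice of one codeword per cluster extends to a vector of $\Omega(\Lambda)$.*

*Proof.* (a) We show from the bottom up that $\omega$ agrees with a codeword on $X_c\cup Y_c$ for every full non-root $c$. For a leaf, this is what its equations say. Full siblings have the same codeword, by (F3). If $c$ is internal, its full children cover $X_c$ by (F2), and its sums then give $Y_c$.

(b) Assign the pinned variables according to the codewords, and set the unpinned seeds to $0$. Visit the internal nodes from the top down, so that $Y_u$ is already assigned when $u$ is visited.

If $u$ is full, then $X_u\cup Y_u$ is pinned by one cluster, and the sums at $u$ hold. Otherwise choose a set $T$ of $\theta$ children containing all full ones. The variables $x_{u,y,T}$ are unpinned. Set the other unpinned variables of $X_u$ to $0$, and choose each $x_{u,y,T}$ to satisfy the sum for $y$.

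The equations of a leaf in $\Lambda$ hold because they involve only one cluster. ∎

We call the vector built in (b) the *completion* of the chosen codewords.

### 4.2 Frontiers

The *frontier* of depth $0$ is $\{\mathrm{root}\}$. Given a frontier $F$ of depth $j<k$, *close* any $\theta$ children of each node of $F$. The remaining children form a frontier of depth $j+1$, called a *successor* of $F$. All frontier nodes are internal.

Let $\Lambda_F$ be the set of leaves that lie below no node of $F$. A set $\Lambda\supseteq\Lambda_F$ is *$F$-admissible* if it makes no node of $F$ full. We will use the following facts.

- Adding at most $\theta$ leaves to $\Lambda_F$ gives an $F$-admissible set, because a full internal node has more than $\theta$ leaves of $\Lambda$ below it.
- Every set between $\Lambda_F$ and an $F$-admissible set is $F$-admissible.
- If $\Lambda$ is $F$-admissible, then each proper ancestor of a node of $F$ has exactly $\theta$ full children, namely its closed ones. Hence the root is not full, and $\Lambda$ is admissible for every frontier preceding $F$.
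- If $\Lambda$ is $F$-admissible, then each cluster is either *inner*, meaning that it lies in the subtree of a node of $F$, or *outer*, meaning that it avoids all these subtrees.

Let $\Omega^0(\Lambda)$ consist of the vectors of $\Omega(\Lambda)$ that vanish on the seeds of all leaves in $\Lambda$. A variable is *loose* for $\Lambda$ if it is not identically zero on $\Omega^0(\Lambda)$. Variables owned by leaves of $\Lambda$ are never loose.

The space $\Omega^0(\Lambda)$ is obtained from $W$ by setting the coordinates $X_\lambda\cup Y_\lambda$ to zero for all $\lambda\in\Lambda$. Since each sum involves one origin, this space is a direct sum over origins. Consequently,
$$\text{loose variables with distinct origins are independent on }\Omega(\Lambda).\tag{1}$$

**Definition 4.2.** A set $S$ of variables is *clear of $F$* if it is disjoint from $R(c)$ for every $c\in F$, and each of its variables that is loose for $\Lambda_F$ has its origin in a leaf of $\Lambda_F$.

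**Lemma 4.3.** *Let $S$ be clear of $F$, and let $\Lambda$ be $F$-admissible. Any choice of codewords for the inner clusters extends to a vector of $\Omega(\Lambda)$ that vanishes on $S$.*

*Proof.* Give the outer clusters the zero codeword, and let $\omega$ be the completion. Every leaf of $\Lambda_F$ lies in an outer cluster, so $\omega\in\Omega^0(\Lambda_F)$. Thus $\omega$ vanishes on the variables of $S$ that are not loose for $\Lambda_F$.

Let $x\in S$ be loose, with origin $s$. Then $s$ belongs to a leaf of $\Lambda_F$, so $\omega(s)=0$. At nodes outside the subtrees of $F$, all pinned variables are zero. From the top down, the completion therefore assigns zero to every variable of origin $s$ owned by such a node. This includes $x$. ∎

### 4.3 Changing the set of leaves

The next lemma is the key use of genericity. A leaf's equations have no visible effect on a set of variables that does not determine the leaf's seeds.

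**Lemma 4.4.** *Let $\Lambda$ support $X$, and let $\lambda\notin\Lambda$. Suppose that some vector of $\Omega(\Lambda\cup\{\lambda\})$ vanishes on $X$ but not on $X_\lambda$. Then $X$ satisfies the same linear relations on $\Omega(\Lambda\cup\{\lambda\})$ as on $\Omega(\Lambda)$.*

*Proof.* Write $\Omega=\Omega(\Lambda)$. Let $\pi$ be the restriction map from $\Omega$ to the coordinates $X_\lambda\cup Y_\lambda$. Put
$$P=\pi(\Omega),\qquad Z=\pi(\mathcal C),\qquad K=\{\omega\in\Omega:\omega|_X=0\},\qquad\rho=\dim P-\dim\pi(K).$$
Then $\dim Z=d$ and $\Omega(\Lambda\cup\{\lambda\})=\pi^{-1}(Z)$.

Choose a nondegenerate tuple in $\Omega^d$ whose image in $P/\pi(K)$ has rank $\min(d,\rho)$. Both requirements are open conditions on $\Omega^d$. The first can be met because $\mathcal C\subseteq\Omega$, and the second because $\pi$ maps onto $P$. Let $\mathcal C'$ be the code spanned by this tuple, and let $Z'=\pi(\mathcal C')$. Then
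$$\dim(\pi(K)\cap Z')=\max(0,d-\rho).$$

Since $\mathcal C'\subseteq\Omega$, the new tuple gives the leaves of $\Lambda$ the same equations as before. Since $\Lambda$ supports $X$, the forms in $X$ are also unchanged. For the new tuple, the equations of $\lambda$ cut out $\pi^{-1}(Z')$. By (G1),
$$\dim\bigl(K\cap\pi^{-1}(Z)\bigr)\le\dim\bigl(K\cap\pi^{-1}(Z')\bigr).$$
Subtracting $\dim(K\cap\ker\pi)$ from both sides gives
$$\dim(\pi(K)\cap Z)\le\max(0,d-\rho).$$

By hypothesis the left side is positive, so it is at most $d-\rho$. Hence $\dim(\pi(K)+Z)\ge\dim P$, and therefore $K+\pi^{-1}(Z)=\Omega$. So every vector of $\Omega$ agrees on $X$ with a vector of $\Omega(\Lambda\cup\{\lambda\})$. ∎

**Corollary 4.5.** *Let $\Lambda$ support $X$.*

*(a) Let $S\subseteq X$ be clear of $F$, and let $\Lambda\subseteq\Lambda'$ both be $F$-admissible. If $\operatorname{rk}_\Lambda(X\mid S)<d$ or $\operatorname{rk}_{\Lambda'}(X\mid S)<d$, then $X$ satisfies the same relations on $\Omega(\Lambda)$ as on $\Omega(\Lambda')$.*

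*(b) If $\operatorname{rk}_\Lambda(X)<d$, then $X$ satisfies the same relations on $\Omega(\Lambda)$ as on $\mathcal C$.*

*Proof.* (a) In either case $\operatorname{rk}_{\Lambda'}(X\mid S)<d$. Take $\lambda\in\Lambda'\setminus\Lambda$. It lies in an inner cluster. By Lemma 4.3, its seeds have rank $d$ on the subspace of $\Omega(\Lambda')$ where $S$ vanishes, whereas $X$ has smaller rank there. So some vector vanishes on $X$ but not on $X_\lambda$.

By Lemma 4.4 we can remove $\lambda$ from $\Lambda'$ without changing the relations on $X$. The hypotheses persist, and we repeat until $\Lambda$ is reached.

(b) Some nonzero codeword vanishes on $X$. It lies in every $\Omega(\Lambda')$, and it does not vanish on any $X_\lambda$. Add the missing leaves one at a time, using Lemma 4.4. ∎

### 4.4 Advancing the frontier

**Lemma 4.6.** *Let $S\subseteq X$ be clear of $F$, and let $\Lambda$ be $F$-admissible and support $X$. If $\operatorname{rk}_\Lambda(X\mid S)<d$, then $X$ touches fewer than $d$ leaves outside $\Lambda_F$.*

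*Proof.* We first show that any variables $x_1,\dots,x_d$ owned by distinct leaves $\lambda_1,\dots,\lambda_d$ are independent on $\mathcal C$. If $x_i$ is a wire, let $y_i$ be the output of its equation. The determinant of $x_1,\dots,x_d$ on $\mathcal C$ is a rational function of the columns of the seeds of the $\lambda_i$ and the columns of the $y_i$. These are at most $d(d+1)<\ell$ columns, so by Lemma 3.2 they vary freely. By (G2), it suffices to find one choice at which the determinant is defined and nonzero.

Give the $y_i$ nonzero columns, and take a basis $e_1,\dots,e_d$ of $\mathbb Q^d$ with no member parallel to one of these columns.

- If $x_i$ is a seed, give $X_{\lambda_i}$ a basis of columns in which $v_{x_i}=e_i$.
- If $x_i$ is a wire, give $X_{\lambda_i}$ a basis of columns that starts with $e_i$ and ends with $v_{y_i}-e_i$. Every wire of the equation for $y_i$ then has column $e_i$.

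For this choice the determinant is nonzero.

Now suppose that $X$ contains variables owned by $d$ distinct leaves outside $\Lambda_F$. These leaves lie in inner clusters. The chosen variables within one cluster are independent on $\mathcal C$. By Lemma 4.3, the codewords of the inner clusters can be chosen freely while $S$ vanishes. Hence $\operatorname{rk}_\Lambda(X\mid S)\ge d$, a contradiction. ∎

**Lemma 4.7.** *Let $F$ have depth less than $k$, and let $\Lambda\supseteq\Lambda_F$ support $X$. Suppose that $|\Lambda\setminus\Lambda_F|<d$ and $\operatorname{rk}_\Lambda(X)\le t$. Then $F$ has a successor $F'$ such that $\Lambda\subseteq\Lambda_{F'}$ and $X$ is clear of $F'$.*

*Proof.* Mark a child $c$ of a node of $F$ in each of the following cases.

*Case 1: a leaf of $\Lambda$ lies below $c$.* This marks fewer than $d$ nodes.

*Case 2: a leaf below $c$ contains the origin of a variable of $X$ that is loose for $\Lambda$.* By (1), this marks at most $t$ nodes.

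*Case 3: no leaf of $\Lambda$ lies below $c$, but $X$ meets $R(c)$.* Choose $x_c\in X\cap R(c)$. Since $\Lambda$ supports $X$, this variable is an input or a wire of a sum at an internal node $u$. Give two inputs of that sum the values $1$ and $-1$, in such a way that $x_c\ne0$. For a wire, use the first and last inputs. At each internal node strictly below $u$, from the top down, copy the output of every sum to its first input. Set all other main variables to zero.

The result lies in $\Omega(\Lambda)$, vanishes outside $R(c)$, and is nonzero on $x_c$. Hence the variables $x_c$ are independent, and this case marks at most $t$ nodes.

In total fewer than $d+2t\le\theta$ nodes are marked. Close $\theta$ children of each node of $F$, including all marked ones, and let $F'$ be the resulting successor.

By Case 1, $\Lambda\subseteq\Lambda_{F'}$. By Cases 1 and 3, $X$ avoids $R(c)$ for all $c\in F'$. A variable of $X$ that is loose for $\Lambda_{F'}$ is also loose for $\Lambda$. By Case 2, its origin lies in a leaf of $\Lambda_{F'}$. ∎

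Finally we pass to $\mathbb F_p$. By the choice of $p$, every rank $\operatorname{rk}_\Lambda(X)$ is unchanged modulo $p$. For nested spaces, having the same relations on $X$ is equivalent to having the same rank on $X$. So Corollary 4.5 and Lemmas 4.6 and 4.7 hold over $\mathbb F_p$, with "clear" keeping the meaning it has over $\mathbb Q$.

## 5 The lower bound

This section proves Theorem 1.6. Suppose that each of the $\kappa$ parts has a $d$-assisted derivation of length at most $q^k$ and space at most $q^{d-3}$. We find one of these derivations in which an adversary can move from a line to an earlier line forever. All linear algebra is now over $\mathbb F_p$, and $\langle\cdot\rangle$ denotes span.

### 5.1 Choosing the values

For $0\le j\le k$, divide the time interval $(0,q^k]$ into $q^j$ equal intervals, called *$j$-windows*. For a $j$-window $I$ with $j<k$, let $\partial I$ be the union of the memories at the left endpoints of its $q$ subwindows. Then $|\partial I|\le q^{d-2}$.

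**Lemma 5.1.** *For every constant $D$ and all large $q$, there is a $D$-dimensional subspace $U\le\mathsf{Dom}$ with the following property. For each of the $\kappa$ derivations and each $j$-window $I$ with $j<k$, there is a subspace $H_I$ of dimension at most $t$ such that, for every line of $\partial I$ whose values lie in $U$, these values have rank less than $d-1$ modulo $H_I$.*

*Proof.* Let $U$ be the image of a uniformly random linear map $\mathbb F_p^D\to\mathsf{Dom}$. The map is injective with probability $1-O(1/q)$. Any $e$ fixed independent vectors all lie in $U$ with probability at most $(p^D/q)^e$, by a union bound over their preimages.

For a window $I$, start with $H_I=0$. As long as some line of $\partial I$ with values in $U$ has $d-1$ values that are independent modulo $H_I$, add those values to $H_I$.

If this happens $k+1$ times, then $U$ contains $(k+1)(d-1)$ independent vectors, consisting of $d-1$ values from each of $k+1$ lines of $\partial I$. There are $O(q^{(d-2)(k+1)})$ such choices. So this event has probability $O(q^{-k-1})$.

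There are at most $\kappa q^k$ windows to consider. With probability $1-O(1/q)$, the process therefore stops within $k$ rounds for all of them. ∎

Put $E=(k+2)t+1$. Take $D$ from the Hales–Jewett theorem for $\kappa$ colors, dimension $E$, and the alphabet of codewords modulo $p$. Take $U$ from Lemma 5.1.

A basis $u_1,\dots,u_D$ of $U$ identifies $\mathcal C\otimes U$ with the words of length $D$ over this alphabet. Color each word by the part that contains it. The Hales–Jewett theorem gives a part $\mathcal A$, an answer $z\in\mathcal C\otimes U$, and an $E$-dimensional subspace $U'\le U$ such that
$$z+\mathcal C\otimes U'\subseteq\mathcal A.\tag{2}$$
Here $U'$ is spanned by the vectors $\sum_{i\in J_e}u_i$ for $e\le E$, and $z$ is the word with the fixed letters outside the sets $J_e$ and the zero codeword inside them.

From now on we consider only the derivation for $\mathcal A$. The values of $z$ span a space of dimension at most $d$. Let $H'_I$ be the sum of this space and $H_I$.

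### 5.2 The invariants

A map $\psi:X\to U'$ is *faithful for $\Lambda$* if its values satisfy exactly the linear relations that $X$ satisfies on $\Omega(\Lambda)$.

The adversary's state has a *level* $j\le k$ and consists of:

- successive frontiers $F_0,\dots,F_j$;
- sets of variables $\emptyset=S_0\subseteq\dots\subseteq S_j$;
- windows $I_0\supseteq\dots\supseteq I_j$, where $I_i$ is an $i$-window;
- a line $\alpha$ whose time lies in $I_j$;
- a map $\psi:X\to U'$, where $X=\operatorname{dom}\alpha\cup S_j$, such that $\alpha=z+\psi$ on $\operatorname{dom}\alpha$.

For a set $Y$ on which $\psi$ is defined, let $f_i(Y)$ be the rank of $\psi(Y)$ modulo $\langle\psi(S_i)\rangle$. Let $\Lambda$ consist of $\Lambda_{F_j}$ and the leaves touched by $X$. The adversary maintains four invariants.

- **(I1)** For $i\le j$, the set $S_i$ is clear of $F_i$, and $\dim\langle\psi(S_i)\rangle\le i(d-1)$.
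- **(I2)** $|\Lambda\setminus\Lambda_{F_j}|<d$, and $\psi$ is faithful for $\Lambda$.
- **(I3)** $f_j(X)<d-1$.
- **(I4)** For $i\le j$ with $i<k$,
$$\langle\psi(X)\rangle\cap\bigl(H'_{I_i}+\langle\psi(S_i)\rangle\bigr)=\langle\psi(S_i)\rangle .$$

They hold at level $0$, with $\alpha$ the last line and $X=\emptyset$.

### 5.3 Analysis

We show that from any state the adversary reaches a state whose line is earlier. Let $\alpha$ branch on $x$.

**Step 1: assign $x$.** Put $X^+=X\cup\{x\}$. Obtain $\Lambda^+$ from $\Lambda$ by adding the leaf that owns $x$, if there is one. The set $\Lambda^+$ has at most $d\le\theta$ leaves outside $\Lambda_{F_j}$, so it is $F_j$-admissible. By (I3) and Corollary 4.5(a), $\psi$ is faithful for $\Lambda^+$.

If $x$ is a linear combination of $X$ on $\Omega(\Lambda^+)$, let $\psi(x)$ be the same combination of the values. Otherwise choose $\psi(x)\in U'$ outside
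$$\langle\psi(X)\rangle+\sum_{i\le j,\ i<k}H'_{I_i}.$$
This is possible, because that space has dimension at most $t+kt+d<E$.

Now $\psi$ is faithful for $\Lambda^+$ on $X^+$, invariant (I4) holds with $X^+$ in place of $X$, and $f_j(X^+)\le d-1$. By Lemma 4.6, $X^+$ touches fewer than $d$ leaves outside $\Lambda_{F_j}$.

**Step 2: move to a premise.** Let $\beta$ be the premise of $\alpha$ for the value $z(x)+\psi(x)$. Then $\beta=z+\psi$ on $\operatorname{dom}\beta\subseteq X^+$.

*Claim 1. If $\beta\in\partial I_i$, where $i\le j$ and $i<k$, then $f_i(\operatorname{dom}\beta)<d-1$.*

The values of $\beta$ lie in $U$, so they have rank less than $d-1$ modulo $H_{I_i}$. The values of $z$ lie in $H'_{I_i}$. Hence $\psi(\operatorname{dom}\beta)$ has rank less than $d-1$ modulo $H'_{I_i}+\langle\psi(S_i)\rangle$. By (I4), this rank equals $f_i(\operatorname{dom}\beta)$.

*Claim 2. If $f_0(\operatorname{dom}\beta)<d$, then $\beta$ has an extension in $\mathcal A$.*

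By Corollary 4.5(b), the values of $\psi$ on $\operatorname{dom}\beta$ satisfy all relations that these variables have on $\mathcal C$. So they extend to an element of $\mathcal C\otimes U'$, and (2) applies.

We can now rule out every possibility except that $\beta$ is an earlier derived line.

- It is not total, since at least $m>d$ leaves lie outside $\Lambda_{F_j}$ and $X^+$ touches fewer than $d$ of them.
- It is not any other axiom. Such an axiom has fewer than $d$ variables and no extension in $\mathcal A$, contrary to Claim 2.
- It is not an initial line. It would then be in the memory at time $0$, and hence in $\partial I_0$. Claims 1 and 2 would give it an extension in $\mathcal A$.

**Step 3: drop the levels whose windows were left.** Let $i\le j$ be the largest index such that the time of $\beta$ lies in $I_i$.

If $i<j$, then $\beta$ precedes the window $I_{i+1}$ and is used by $\alpha$ inside it. So $\beta\in\partial I_i$, and Claim 1 gives $f_i(\operatorname{dom}\beta)<d-1$.

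If $i=j$, then $f_i(\operatorname{dom}\beta)\le d-1$ by Step 1. In this case $j<k$, because a $k$-window contains only one time.

Put $X'=\operatorname{dom}\beta\cup S_i$, and let $\Lambda'$ consist of $\Lambda_{F_i}$ and the leaves touched by $X'$. The sets $\Lambda'\subseteq\Lambda^+$ are both $F_i$-admissible, and $\operatorname{rk}_{\Lambda^+}(X'\mid S_i)<d$. By Corollary 4.5(a), the restriction of $\psi$ to $X'$ is faithful for $\Lambda'$. By Lemma 4.6, $|\Lambda'\setminus\Lambda_{F_i}|<d$.

Discard the levels above $i$, replace $\alpha$ by $\beta$, and restrict $\psi$ to $X'$. Invariants (I1), (I2) and (I4) hold at level $i$. If $f_i(X')<d-1$, then (I3) holds too, and the move is complete.

**Step 4: open a new level.** The remaining case is $i=j<k$ and $f_j(X')=d-1$. Then $\operatorname{rk}_{\Lambda'}(X')\le(j+1)(d-1)\le t$. Lemma 4.7 gives a successor $F_{j+1}$ of $F_j$ such that $X'$ is clear of $F_{j+1}$ and $\Lambda'\subseteq\Lambda_{F_{j+1}}$.

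Put $S_{j+1}=X'$, and let $I_{j+1}$ be the subwindow of $I_j$ that contains the time of $\beta$. This gives (I1).

The set $\Lambda_{F_{j+1}}$ is $F_j$-admissible, and $\operatorname{rk}_{\Lambda'}(X'\mid S_j)=d-1$. By Corollary 4.5(a), $\psi$ is faithful for $\Lambda_{F_{j+1}}$, which gives (I2). Finally, (I3) and the new case of (I4) hold because $X'=S_{j+1}$.

Every move decreases the time of the current line, and a move is always possible. This contradiction proves Theorem 1.6, and with it Theorem 1.2. ∎

## 6 Discussions

For resolution-based algorithms, the memory requirement of PANDA is optimal up to an arbitrarily small loss in the exponent. The lower bound already holds for a disjunctive datalog rule with a single target, and on queries whose polymatroid bound is nearly tight. In particular, the obstruction is unrelated to the gap between the entropic and polymatroid bounds.

Three questions remain open.

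First, our query relies on FDs. Does a similar trade-off hold for disjunctive rules with several targets and only cardinality constraints? With a single target containing all variables it does not, because backtracking meets the AGM bound.

Second, the proof uses the linearity of the databases, and it allows only a constant number of cases. Extending it to the geometric resolution of [5], or to $\log N$-way partitions, may require nonlinear instances.

Third, our queries are very large as a function of $d$ and $k$. It would be interesting to know how fast the gap between backtracking and the polymatroid bound can grow with the number of variables.

## References

[1] M. Abo Khamis, H. Q. Ngo, D. Suciu. What do Shannon-type inequalities, submodular width, and disjunctive datalog have to do with one another? PODS 2017. arXiv:1612.02503.

[2] M. Abo Khamis, H. Q. Ngo, D. Suciu. Computing join queries with functional dependencies. PODS 2016.

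[3] M. Abo Khamis, H. Q. Ngo, D. Suciu. PANDAExpress: a simpler and faster PANDA algorithm. arXiv:2512.10217.

[4] A. Atserias, P. G. Kolaitis, M. Y. Vardi. Constraint propagation as a proof system. CP 2004.

[5] M. Abo Khamis, H. Q. Ngo, C. Ré, A. Rudra. Joins via geometric resolutions: worst case and beyond. ACM TODS, 2016.

[6] A. Atserias, M. Grohe, D. Marx. Size bounds and query plans for relational joins. SIAM J. Comput., 2013.

[7] P. Beame, C. Beck, R. Impagliazzo. Time-space trade-offs in resolution: superpolynomial lower bounds for superlinear space. SIAM J. Comput., 2016.

[8] C. Beck, J. Nordström, B. Tang. Some trade-off results for polynomial calculus. STOC 2013.

[9] F. R. K. Chung, R. L. Graham, P. Frankl, J. B. Shearer. Some intersection theorems for ordered sets and graphs. J. Combin. Theory Ser. A, 1986.

[10] K. Deeds, T. C. Merkl, R. Pichler, D. Suciu. The space-time complexity of sum-product queries. arXiv:2509.11920.

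[11] G. Gottlob, S. T. Lee, G. Valiant, P. Valiant. Size and treewidth bounds for conjunctive queries. J. ACM, 2012.

[12] A. W. Hales, R. I. Jewett. Regularity and positional games. Trans. Amer. Math. Soc., 1963.

[13] M. Ito, A. Saito, T. Nishizeki. Secret sharing scheme realizing general access structure. IEEE Globecom 1987.

[14] D. G. Mitchell. Resolution and constraint satisfaction. CP 2003.

[15] H. Q. Ngo. Worst-case optimal join algorithms: techniques, results, and open problems. PODS 2018.

[16] H. Q. Ngo, C. Ré, A. Rudra. Skew strikes back: new developments in the theory of join algorithms. SIGMOD Record, 2013.

[17] P. Pudlák. Proofs as games. Amer. Math. Monthly, 2000.

[18] T. L. Veldhuizen. Leapfrog Triejoin: a simple, worst-case optimal join algorithm. ICDT 2014.

## A From join plans to derivations

The view of a join plan as a proof goes back to [4]. We give the translation that we need.

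**Lemma A.1.** *Suppose that a plan of binary joins computes $Q(\mathbf D)$, and that all its tables, including the inputs, are nonempty and have at most $M$ tuples. Then there is a derivation of length $O(qM)$.*

*Proof.* Call a partial assignment *covered* if it contains an axiom or a line derived so far. Call a table $R$ *certified* if every assignment to some of its variables that has no extension in $R$ is covered. The input relations are certified by the axioms.

For an order $\sigma$ of the variables of $R$, a *$\sigma$-gap* is an assignment to a prefix of $\sigma$ that has no extension in $R$, but has one after its last variable is removed. There are $O(q|R|)$ such gaps. The table is certified once the gaps of every order are covered.

Let $R=R_1\bowtie R_2$, with $R_1$ and $R_2$ certified, and let $\sigma$ list their shared variables first. Consider the assignments to prefixes of the shared variables that extend in $R_1$ but not in $R$. Those assigning all shared variables have no extension in $R_2$, so they are covered. Derive the others, longest first, by branching on the next variable. This takes $O(|R_1|)$ lines and covers every $\sigma$-gap within the shared variables. A longer $\sigma$-gap fails to extend in $R_1$ or in $R_2$, so it is covered too.

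Now suppose that all $\sigma$-gaps are covered, and swap two adjacent variables $y,y'$ that follow a prefix $P$. Every assignment to $P\cup\{y,y'\}$ with no extension in $R$ contains a $\sigma$-gap, and so is covered. The only other new gaps are assignments to $P\cup\{y'\}$. Each of them is derived in one line, by branching on $y$. A constant number of swaps reaches every order, so $O(qM)$ lines certify $R$.

Once $Q(\mathbf D)$ is certified, fix an order. Derive, longest first, every assignment to a proper prefix that extends to an answer, by branching on the next variable. Each branch is a total assignment or is already covered. This takes $O(M)$ lines and ends with the empty assignment. ∎
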